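# Nearly work-efficient parallel shortest paths in nearly Bellman–Ford time, for integer arc lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel computation of exact shortest paths in a directed graph with $N$ nodes, $A$ arcs, integer arc lengths of absolute value at most $C$, and no negative cycles. Suppose that the shortest paths to a destination need at most $H$ arcs. We give a randomized price scaling algorithm that finds them in parallel time $\tilde O(H)$ with total work $\tilde O(N+A)$, where $\tilde O$ hides powers of $\log(NC)$. In a synchronous network it sends $\tilde O(1)$ messages per arc. Consequently, the distances from all origins to $k$ destinations take $\tilde O(k+H)$ rounds. For $k\ge N^{1/3}$ they also take $\tilde O(\sqrt{Nk}+\Lambda)$ rounds, where $\Lambda$ is the network diameter, and this bound is nearly optimal. We further give a two-sided version for positive lengths, and an asynchronous shared memory implementation for schedules that are independent of the random choices.

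*Keywords:* Shortest path problem; Price scaling; Work-efficient parallel algorithm; Distributed algorithm; Two-sided search

## 1. Introduction

This paper concerns the speedup that can be guaranteed when shortest paths from many origins are computed in parallel. For a given destination, let $h_i$ be the least number of arcs on a shortest path from node $i$, and let $H$ be the largest finite $h_i$. The Bellman–Ford method needs only $H$ parallel iterations, but it may examine every arc in each of them. Dijkstra's method examines each arc once, but it may need $N$ consecutive iterations even when $H$ is small.

Polymenakos and Bertsekas [29] sought the advantages of both by letting many auction searches share a price vector. They treated one-sided, two-sided and many origins–many destinations schemes, and established termination under asynchronous operation. In their experiments the auction schemes beat a parallel Dijkstra code on random graphs and lost on grids, which they attributed to the large diameter. They gave no bound on the speedup. Their work suggests the following question: if the shortest paths have few arcs, can a price-based method achieve nearly linear speedup for every choice of lengths?

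We show that it can, for integer lengths and up to logarithmic factors. Our method keeps the prices and the complementary slackness conditions of auction algorithms, but it does not extend and contract paths. Assuming there are no negative cycles, the following hold with high probability.

- **All origins, one destination.** With $M$ processors and shared memory, the problem is solved in time $\tilde O((N+A)/M+H)$. In a synchronous network, each node transmits $\tilde O(1)$ times, and node $i$ holds its exact distance after $\tilde O(h_i)$ rounds (Propositions 3.2 and 3.3).
- **One origin, one destination.** For positive lengths, time $\tilde O(V/M+h)$ suffices. Here $V$ counts the nodes and arcs scanned by the serial two-sided Dijkstra method, and $h$ bounds the height of its two trees (Proposition 4.1).
- **All origins, $k$ destinations.** In a synchronous network, all distances realized by paths of at most $h$ arcs are found in $\tilde O(k+h)$ rounds. All distances are found in $\tilde O(\sqrt{Nk}+\Lambda)$ rounds if $k\ge N^{1/3}$, or if the lengths are nonnegative and the diameter $\Lambda$ is $\tilde O(k)$ (Propositions 4.2 and 4.3).

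Bounds of this form were known for *approximate* distances with nonnegative lengths [21,25,28]. For exact distances, the parallel algorithms with nearly linear work take time $N^{1/2+o(1)}$ [1,7,15,30], with recent improvements that depend on the density [2,19]. These bounds do not decrease with $H$. The stepping methods are work-efficient for random lengths [27], but their worst-case work bounds carry a factor $H$ [11]. Practical parallel two-sided searches are studied in [12].

In networks, exact distances with $\tilde O(1)$ messages per arc were obtained for undirected graphs in $\tilde O(N)$ rounds [17]. For $k$ destinations and paths of $h$ arcs, Bellman–Ford takes $O(kh)$ rounds, the short-range procedure of [20] takes $\tilde O(\sqrt{Nkh})$, and the all-pairs algorithm of [3] takes $\tilde O(N)$. Earlier exact algorithms for $k$ destinations and unrestricted paths appear in [13,16,20].

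The closest work in technique is the bottom-up algorithm for negative lengths of Fischer et al. [15], which builds on Bernstein, Nanongkai and Wulff-Nilsen [4]. We use its arrangement of independent random decompositions into levels. That algorithm separates the prices of different clusters by multiples of $N$, and then calls a general solver for nonnegative lengths, whose paths may have many arcs. Three changes remove this obstacle. We merge clusters so that the auxiliary prices stay in a range of $\tilde O(H)$. We spend the scaling tolerance in small installments, so that every search has reduced lengths bounded away from zero. Finally, we localize the analysis, so that nodes with long shortest paths do not delay the others.

Section 2 reduces the problem to one refinement of a price vector, and Section 3 gives the parallel refinement scheme. Section 4 treats two-sided search and many destinations. Section 5 covers asynchronous implementation.

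## 2. The price scaling algorithm

Let $(\mathcal N,\mathcal A)$ be a directed graph with $N\ge2$ nodes and $A$ arcs, without loops or parallel arcs. Arc $(i,j)$ has an integer length $a_{ij}\in[-C,C]$, where $C\ge 1$. No cycle has negative length. For a walk $P$, we write $|P|$ for its number of arcs and $a(P)$ for its length, and similarly for other arc weights.

Fix a destination $d$, and let $D_i$ be the shortest distance from $i$ to $d$. If there is no path, set $D_i=h_i=\infty$. In running times, $H$ and $h_i$ are taken to be at least 1. *With high probability* means with probability at least $1-N^{-\gamma}$, for any prescribed constant $\gamma$.

We describe the algorithm in the standard synchronous network (CONGEST) model.

- Each node is a processor with an $O(\log N)$-bit identifier. It knows $N$, $C$ and the lengths of its incident arcs.
- In one *round*, a node may transmit a message of $O(\log(NC))$ bits to its neighbors, regardless of the directions of the arcs.

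Fix an integer $h$ with $1\le h\le N$. A procedure is *light* if it takes a predetermined number $\tilde O(h)$ of rounds and each node transmits in only $\tilde O(1)$ of them. A node $i$ is *near* if $h_i\le h$. We do not assume that all nodes are near.

As in auction and scaling methods [5,18], a price vector $p$ satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) on the arc $(i,j)$ if

$$p_i\le a_{ij}+p_j+\epsilon. \tag{2.1}$$

The task of halving $\epsilon$ has the following normalized form. We are given an arc set $E$ with weights $w_{ij}\ge-1$. There is a vector $\psi$, unknown to the algorithm, such that

$$\psi_i\ge0\quad\forall i,\qquad w_{ij}\ge\psi_j-\psi_i\quad\forall (i,j)\in E. \tag{2.2}$$

In particular, closed walks have nonnegative weight. For $F\subseteq E$ and $\sigma\ge0$, define

$$q_i(F,\sigma)=\min\{w(P)+\sigma|P| : P\text{ is a walk in }F\text{ starting at }i\}.$$

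The end of the walk is arbitrary, and the walk with no arcs is allowed. We say that a vector $\phi$ *$\sigma$-fits* the arc $(i,j)$ if $\phi_i\le w_{ij}+\sigma+\phi_j$. From the definition and Eq. (2.2),

$$-\psi_i\le q_i(F,\sigma)\le0,\qquad q(F,\sigma)\ \ \sigma\text{-fits every arc of }F. \tag{2.3}$$

A *refinement procedure* returns a vector $x$ such that:

- $q(E,\tfrac12)\le x\le0$ always;
- with high probability, $x_i=q_i(E,\tfrac12)$ for all $i$ with $\psi_i\le h$.

**Scaling algorithm**

- **Step 0 (Initialize).** By breadth-first search from $d$, find the nodes that have some path to $d$ with at most $h$ arcs. Only these take part, and the others output $u_i=\infty$. Set $p_d=0$ and $p_i=hC$ for the other participants. Let $\epsilon$ be the least power of 2 that is at least $(h+1)C$.
- **Step 1 (Refine).** Let $E$ be the set of arcs between participants that satisfy $\epsilon$-CS. Apply a refinement procedure with $w_{ij}=(a_{ij}+p_j-p_i)/\epsilon$. Set $p:=p+\epsilon x$ and then $\epsilon:=\epsilon/2$.
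- **Step 2 (Test).** If $h\epsilon<1$, output $u_i=\lfloor p_i\rfloor$. Otherwise go to Step 1.

**Proposition 2.1.** *The scaling algorithm makes $O(\log(NC))$ refinements. Its output always satisfies $u\ge D$. With high probability, $u_i=D_i$ for all near nodes.*

**Proof.** The number of refinements is clear. We show by induction that $p\ge D$ and $p_d=0$ always hold. We also show that, as long as the refinements succeed, $\epsilon$-CS holds on all arcs between near nodes. These statements are true after Step 0.

A near node has a shortest path of at most $h$ arcs, and all nodes of that path are near. Adding Eq. (2.1) along it gives

$$p_i\le D_i+h\epsilon\qquad\text{for all near } i. \tag{2.4}$$

In Step 1 take $\psi=(p-D)/\epsilon$. Eq. (2.2) holds because $D_i\le a_{ij}+D_j$. Since $-\psi\le x\le0$, the relations $p\ge D$ and $p_d=0$ are preserved.

By Eq. (2.4), near nodes have $\psi_i\le h$. After a successful refinement, $x$ therefore $\frac12$-fits all arcs between near nodes. This is $(\epsilon/2)$-CS for the new prices. At termination, Eq. (2.4) and the integrality of $D$ give the result. □

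## 3. A parallel refinement scheme

We now construct a light refinement procedure. It uses two subroutines. The first orders the nodes so that few arcs point backward. The second computes minimum walk weights, guided by a vector that fits most of the relevant arcs.

### 3.1. The ordering subroutine

Give each arc of $E$ the auxiliary length $\ell_{ij}=\lceil w_{ij}\rceil+2$. This is a positive integer, and

$$w_{ij}\le\ell_{ij}\le w_{ij}+3. \tag{3.1}$$

Let the integer $T$ be a sufficiently large constant multiple of $\lceil\ln N\rceil$, and put $\lambda=2T^2\lceil\ln N\rceil$. For a multiple $\Delta$ of $T$, the subroutine ORDER($\Delta$) gives each node $i$ a bit string $\kappa_i$, called its *key*.

Initially all keys are empty and all nodes are *active*. There are $T$ stages. At stage $\tau$, let $G_\tau$ consist of the active nodes and those arcs of $E$ that join active nodes with equal keys.

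**Typical stage $\tau$**

- **Step 0 (Draw).** Choose one radius $r$ uniformly from the integers in $((T-\tau)\Delta/T,\ (T-\tau+1)\Delta/T]$. Each node draws a random *rank* with a fixed number $O(\log N)$ of bits.
- **Step 1 (Search both ways).** Let $\mathrm{In}(i)$ be the set of nodes that reach $i$ in $G_\tau$ within $\ell$-distance $r$. Let $\mathrm{Out}(i)$ be the set of nodes reached from $i$ within that distance. Each active node finds the least rank $\alpha_i$ in $\mathrm{In}(i)$ and the least rank $\beta_i$ in $\mathrm{Out}(i)$.
- **Step 2 (Extend keys).** Each active node appends to its key the bitwise complement of $\alpha_i$, followed by $\beta_i$, and informs its neighbors. Inactive nodes append equally many zeros. Then every active node with $\alpha_i=\beta_i$ becomes inactive.

The final keys have a common length $B=O(\log^2N)$ and are compared lexicographically. An arc $(i,j)$ is *backward* if $\kappa_i>\kappa_j$.

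The whole algorithm uses $\tilde O(1)$ radii. They are drawn by $d$ and distributed with the search in Step 0 of the scaling algorithm. With high probability, no two ranks of the same stage coincide. We condition on this event, under which the stages use independent, uniformly random orders.

### 3.2. The relaxation subroutine and the levels

Put $\Delta_t=2^t\lambda$, and let $L\ge0$ be the least integer with $\Delta_L\ge h$. Let $\eta$ be the largest power of 2 with $(L(B+1)+1)\eta\le\frac14$. For $0\le t\le L$, define

$$\sigma_t=\tfrac14+t(B+1)\eta,\qquad R_t=7h+24\sum_{t'=t+1}^{L}\Delta_{t'},\qquad R=R_0.$$

Then $\sigma_L+\eta\le\frac12$, $1/\eta=\tilde O(1)$ and $R=\tilde O(h)$.

The subroutine RELAX($F,\phi,\sigma,c$) takes an arc set $F\subseteq E$, a vector $\phi$ with entries in $[-R,0]$, a number $\sigma\ge\eta$, and an integer $c$. An arc of $F$ is *regular* if $\phi$ $(\sigma-\eta)$-fits it, and *irregular* otherwise. At node $i$ the subroutine returns

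$$\max\Big\{-R,\ \min_P\,\big(w(P)+\sigma|P|\big)\Big\}, \tag{3.2}$$

where $P$ ranges over the walks in $F$ that start at $i$ and use irregular arcs at most $c$ times. This value lies in $[-R,0]$ and is at least $q_i(F,\sigma)$.

At each level $t=0,\dots,L$ we construct $T$ vectors $\phi^{t,1},\dots,\phi^{t,T}$. At level 0 they are all zero, and by convention every arc is backward. For $t\ge1$, each $\phi^{t,m}$ is obtained as follows, using fresh random choices. Minima of vectors are taken coordinatewise.

**Construction of $\phi^{t,m}$**

- **Step 0 (Order).** Run ORDER($\Delta_t$) to obtain keys $\kappa^{t,m}$. For $0\le b\le B$, let $F_b$ be the set of arcs of $E$ that are not backward and whose end nodes agree in the first $b$ key bits.
- **Step 1 (Price the classes of equal keys).** Set $\sigma:=\sigma_{t-1}+\eta$ and
$$\phi:=\min_{m'}\ \mathrm{RELAX}(F_B,\phi^{t-1,m'},\sigma,96\lambda).$$
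- **Step 2 (Merge).** For $b=B-1,\dots,0$, do the following. Obtain $F$ from $F_b$ by deleting the arcs of $F_{b+1}$ that $\phi$ does not $\sigma$-fit. Then set $\sigma:=\sigma+\eta$ and $\phi:=\mathrm{RELAX}(F,\phi,\sigma,1)$.

At the end $\sigma=\sigma_t$, and we set $\phi^{t,m}=\phi$. After level $L$, the scheme returns

$$x=\min_m\ \mathrm{RELAX}(E,\phi^{L,m},\tfrac12,96\lambda). \tag{3.3}$$

### 3.3. Validity and complexity

Three facts are needed:

- Arcs are unlikely to be backward, and nodes with equal keys are close to each other (Lemmas 3.1 and 3.2).
- Both subroutines have light implementations (Lemmas 3.3 and 3.4).
- The vectors of each level are good enough to guide the next level (Lemma 3.5).

The first lemma uses the random radius argument of [6], which was applied to directed decompositions in [24]. The second adapts a pivot counting argument of Fineman [14].

**Lemma 3.1.** *In ORDER($\Delta$), an arc $(i,j)\in E$ is backward with probability at most $\lambda\ell_{ij}/\Delta$.*

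**Proof.** Nodes with equal keys are both active or both inactive. If the arc is backward, then at the first stage $\tau$ at which the keys differ, the arc belongs to $G_\tau$, and either $\alpha_i<\alpha_j$ or $\beta_j<\beta_i$.

Fix a graph $G_\tau$ containing the arc. Let $n(r)$ be the number of nodes that reach $j$ in it within distance $r$. We have $\alpha_i<\alpha_j$ only if the least ranked node of $\mathrm{In}(i)\cup\mathrm{In}(j)$ lies outside $\mathrm{In}(j)$. This union has at most $n(r+\ell_{ij})$ nodes. For given $r$, the probability is therefore at most

$$1-\frac{n(r)}{n(r+\ell_{ij})}\le\ln n(r+\ell_{ij})-\ln n(r).$$

The sum of the right side over all integers $r\ge0$ telescopes to at most $\ell_{ij}\ln N$. Averaging over the $\Delta/T$ possible radii gives at most $\ell_{ij}T\ln N/\Delta$. The event $\beta_j<\beta_i$ is symmetric. Summing over the two events and the $T$ stages proves the lemma. □

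**Lemma 3.2.** *With high probability, any two nodes given equal keys by ORDER($\Delta$) are within $\ell$-distance $2\Delta$ of each other in $E$, in both directions.*

**Proof.** A node that becomes inactive is within distance $\Delta$, in both directions, of the node of rank $\alpha_i=\beta_i$. Inactive nodes with equal keys share this node. It thus suffices to show that all nodes become inactive.

Fix a node $i$ that is active at stage $\tau$, and condition on $G_\tau$ and $r$. Partition $X=\mathrm{In}(i)\cup\mathrm{Out}(i)$ into

$$I=\mathrm{In}(i)\setminus\mathrm{Out}(i),\qquad J=\mathrm{Out}(i)\setminus\mathrm{In}(i),\qquad Z=\mathrm{In}(i)\cap\mathrm{Out}(i).$$

If $i$ stays active, let $X'$ be the set of $y\in X$ with $(\alpha_y,\beta_y)=(\alpha_i,\beta_i)$. Otherwise let $X'$ be empty.

The least ranked node $v$ of $X$ is uniform in $X$. If $v\in Z$, then $X'$ is empty. If $v\in I$, then $\alpha_i$ is the rank of $v$ and $\beta_i$ is larger. In that case $y\in X'$ requires $v\in\mathrm{In}(y)\setminus\mathrm{Out}(y)$. This relation between $v$ and $y$ is asymmetric, so it holds for at most $|I|^2/2$ pairs in $I\times I$. The same reasoning applies to $J$. Counting all other pairs with $v\notin Z$ in full, we get

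$$|X|\cdot\mathbb E|X'|\le\frac{|I|^2+|J|^2}{2}+2|I||J|+(|I|+|J|)|Z|\le\frac34|X|^2.$$

The radii decrease from stage to stage, and $G_{\tau+1}$ is a subgraph of $G_\tau$ that joins only nodes with equal keys. Hence the set $X$ of the next stage is contained in $X'$. Since $i\in X'$ whenever $i$ stays active, it survives all stages with probability at most $N(3/4)^T$. A union bound over $i$ completes the proof. □

**Lemma 3.3.** *ORDER($\Delta$) can be run in $O(T\Delta)$ rounds. With high probability, each node transmits $O(\log^2N)$ times.*

**Proof.** We use Cohen's least-element technique [8]. Let $\alpha_j(s)$ be the least rank among the nodes that reach $j$ in $G_\tau$ within distance $s$. Then $\alpha_j(0)$ is the rank of $j$, and

$$\alpha_j(s)=\min\Big\{\alpha_j(s-1),\ \min_{(i,j)\in G_\tau,\ \ell_{ij}\le s}\alpha_i(s-\ell_{ij})\Big\}.$$

Advance $s$ by one in each round. A node transmits its initial value, and afterwards only changes of its value.

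List the nodes that reach $j$ in order of distance. Each change at $j$ is a new minimum in the resulting sequence of ranks. The entry in position $n$ is a new minimum with probability $1/n$, independently for different $n$. So there are $O(\log N)$ changes with high probability. The computation of $\beta$ is symmetric. □

We enforce this bound by having a node that exceeds its quota stay silent for the rest of that search. With high probability this changes nothing.

**Lemma 3.4.** *RELAX can be run in $O((c+1)^2R/\eta)$ rounds, with $O(c+1)$ transmissions per node.*

**Proof.** The nodes first announce $\phi$. For $n=0,\dots,c$, let $z^n_i$ be the inner minimum in Eq. (3.2) when at most $n$ irregular arcs are allowed. A walk from $i$ to $j$ on regular arcs satisfies $w(P)+\sigma|P|\ge\phi_i-\phi_j\ge-R$. An irregular arc contributes at least $-1$. Hence $y_i=z^n_i-\phi_i$ lies in the interval

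$$[-(c+1)(R+1),\ R]. \tag{3.4}$$

Given $z^{n-1}$, node $i$ forms

$$y^0_i=-\phi_i+\min\Big\{0,\ \min_{(i,j)\text{ irregular}}\big(w_{ij}+\sigma+z^{n-1}_j\big)\Big\}.$$

For $n=0$ it takes $y^0_i=-\phi_i$. Then

$$y_i=\min\Big\{y_i^0,\ \min_{(i,j)\text{ regular}}\big((w_{ij}+\sigma+\phi_j-\phi_i)+y_j\big)\Big\},$$

and every reduced weight $w_{ij}+\sigma+\phi_j-\phi_i$ in this equation is at least $\eta$.

We solve the equation by a bucket search [10]. Divide the interval (3.4) into half-open buckets of width $\eta$, and spend one round on each, in increasing order. A node keeps a tentative value, which starts at $y_i^0$ and is lowered by the announcements of its successors. It announces once, in the round whose bucket contains its tentative value.

Tentative values are never below the true ones. If $y_i<y^0_i$, then $y_i$ is determined by a successor in an earlier bucket. By induction on the buckets, every node announces its true value in the proper round. Performing this search for $n=0,\dots,c$ proves the lemma. □

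We turn to correctness. Define $U_t=\{i:\psi_i\le R_t\}$, so that $U_0\supseteq U_1\supseteq\dots\supseteq U_L$. These sets appear only in the analysis. By Eq. (2.3), the truncation at $-R$ in Eq. (3.2) has no effect at nodes of $U_0$.

**Lemma 3.5.** *With high probability, the following holds for all $t$ and $m$. The vector $\phi^{t,m}$ $\sigma_t$-fits every arc of $E$ that has both ends in $U_t$ and is not backward for $\kappa^{t,m}$.*

**Proof.** At level 0 there is nothing to prove. Assume the statement for level $t-1$, and consider the construction of $\phi^{t,m}$.

*Step 1.* Let $\sigma=\sigma_{t-1}+\eta$. For $i\in U_t$, choose by a fixed rule a path $P$ that attains $q_i(F_B,\sigma)$. This path is determined by $\kappa^{t,m}$, so it is independent of all keys of level $t-1$.

The two ends of $P$ have equal keys. By Lemma 3.2 and Eq. (3.1), there is a walk of weight at most $2\Delta_t$ from the end of $P$ back to $i$. Closed walks have nonnegative weight, so $w(P)\ge-2\Delta_t$. We also have $w(P)+|P|/4\le0$, because $\sigma\ge\frac14$ and $q_i\le0$. Therefore

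$$|P|\le8\Delta_t,\qquad \ell(P)\le w(P)+3|P|\le24\Delta_t=48\Delta_{t-1}. \tag{3.5}$$

By Eqs. (2.2) and (3.1), every node $j$ of $P$ satisfies

$$\psi_j\le\psi_i+\ell(P)\le R_t+24\Delta_t=R_{t-1}.$$

Thus $P$ lies in $U_{t-1}$.

For each $m'$, Lemma 3.1 and Eq. (3.5) bound by $48\lambda$ the expected number of arcs of $P$ that are backward for $\kappa^{t-1,m'}$. For $t=1$ the same bound holds because $|P|\le16\lambda$. By Markov's inequality and independence, with probability at least $1-2^{-T}$ this number is at most $96\lambda$ for some $m'$.

For that $m'$, the induction hypothesis shows that $P$ has at most $96\lambda$ irregular arcs. The corresponding call of RELAX returns $q_i(F_B,\sigma)$ at $i$, and no call returns less. Hence, with high probability, $\phi$ agrees with $q(F_B,\sigma)$ on $U_t$. By Eq. (2.3), it $\sigma$-fits all arcs of $F_B$ within $U_t$.

*Step 2.* Suppose that $\phi$ $\sigma$-fits all arcs of $F_{b+1}$ within $U_t$. Then $F$ contains all arcs of $F_b$ within $U_t$. In the next call of RELAX, only arcs of $F_b\setminus F_{b+1}$ can be irregular.

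Along a walk in $F_b$, the first $b$ key bits are constant and bit $b+1$ never decreases. An arc of $F_b\setminus F_{b+1}$ raises that bit from 0 to 1. So *every* walk in $F$ uses at most one irregular arc. The call therefore returns $q_i(F,\sigma+\eta)$ at each $i\in U_0$, and the new vector $(\sigma+\eta)$-fits all arcs of $F_b$ within $U_t$. At $b=0$ this is the assertion.

The exceptional events above depend only on the keys, and there are $O(NLT)$ of them. A union bound finishes the proof. □

**Proposition 3.1.** *The scheme of Section 3.2 is a light refinement procedure.*

**Proof.** It makes $\tilde O(1)$ subroutine calls, each of which is light by Lemmas 3.3 and 3.4. The inequalities $q(E,\frac12)\le x\le0$ follow from Eq. (3.2), whatever the keys are.

Let $\psi_i\le h$, and fix a path $P$ attaining $q_i(E,\frac12)$. Since $0\ge w(P)+|P|/2\ge-h+|P|/2$, we have $|P|\le2h$ and $\ell(P)\le6h\le6\Delta_L$. All nodes of $P$ have $\psi_j\le7h$, so $P$ lies in $U_L$.

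As in Lemma 3.5, with high probability $P$ has at most $96\lambda$ backward arcs for some $\kappa^{L,m}$. Its other arcs are regular in the corresponding call of Eq. (3.3), because $\sigma_L\le\frac12-\eta$. Hence $x_i=q_i(E,\frac12)$. □

Since $\epsilon$ and $\eta$ are powers of 2, all numbers that arise are dyadic rationals with $O(\log(NC))$ bits. Propositions 2.1 and 3.1 now give our main result.

**Proposition 3.2.** *Let the lengths be integers in $[-C,C]$, with no negative cycles. For any $d$ and $h$, the scaling algorithm takes $\tilde O(h)$ rounds, and each node transmits in $\tilde O(1)$ of them. The output always satisfies $u\ge D$. With high probability, $u_i=D_i$ for every node with $h_i\le h$.*

At the other nodes, $u_i$ need not be the length of the best path with at most $h$ arcs. Computing those lengths is believed to require about $hA$ work [22].

Knowledge of $h$ is unnecessary. Run the algorithm for $h=1,2,4,\dots$, capped at $N$, and let each node keep its least output. Each node still transmits $\tilde O(1)$ times, and with high probability node $i$ holds $D_i$ after $\tilde O(h_i)$ rounds.

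We next consider a synchronous shared memory machine (PRAM) with $M\le N+A$ processors.

**Proposition 3.3.** *Under the assumptions of Proposition 3.2, all distances to $d$ and a shortest path tree can be computed in time $\tilde O((N+A)/M+H)$, both with high probability and in expectation. The answer is always correct, and $H$ need not be known.*

**Proof.** In our procedures a node acts only at the start of one of the $\tilde O(1)$ searches, on receiving a message, or at a round that it scheduled on one of these occasions. Thus a run has $\tilde O(N+A)$ events. Store the pending events by round, and group those of the current round by node, using parallel sorting. A round with $e$ events takes time $\tilde O(1+e/M)$. A run therefore takes time $\tilde O((N+A)/M+h)$.

After each run, test whether $u_i\le a_{ij}+u_j$ on all arcs. Since $u\ge D$ and $u_d=0$, the test succeeds exactly when $u=D$. If it fails, replace $h$ by $\min\{2h,N\}$ and repeat. Every run with $h\ge H$ succeeds with high probability.

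Finally, a breadth-first search from $d$ on the arcs with $D_i=a_{ij}+D_j<\infty$ produces a tree in $H$ steps. □

## 4. Two-sided and many destination algorithms

A serial two-sided search may examine only a small part of the graph, so work $\tilde O(N+A)$ can be excessive. In Section 4.1 we confine the algorithm to a ball, and in Section 4.2 we combine two balls. In Section 4.3 we return to networks and treat many destinations.

### 4.1. Searching a ball

In Sections 4.1 and 4.2 the lengths are positive integers. The incoming and outgoing arcs of each node are stored in arrays in shared memory. For an integer $r\in[0,NC]$, let

$$\mathcal B_d(r)=\{i:D_i<r\}.$$

The *volume* of this ball is the number of its nodes plus the number of arcs that end in it. Its *height* is the largest $h_i$ among its nodes. The ball $\mathcal B_s(r)$ around an origin $s$ is defined in the same way, with all arcs reversed.

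**Lemma 4.1.** *Given $r$, $V$ and $h$, there is a procedure with running time $\tilde O(V/M+h)$ that either reports failure or correctly returns $\mathcal B_d(r)$, with its distances and a shortest path tree. If the ball has volume at most $V$ and height at most $h$, the procedure succeeds with high probability.*

**Proof.** The case $r=0$ is trivial. Otherwise put $\bar D_i=\min\{D_i,r\}$, and note that $\bar D_i\le a_{ij}+\bar D_j$ on all arcs.

Assume first that the bounds on volume and height hold. We maintain

$$\bar D\le p\le r,\qquad p_d=0,\qquad \epsilon\text{-CS on all arcs}. \tag{4.1}$$

These conditions imply $p\le\bar D+h\epsilon$. We store only the set $W=\{i:p_i<r\}$, which is contained in the ball. Initially $W=\{d\}$, and $\epsilon$ is the least power of 2 that is at least $r$. A phase has three steps.

- **Step 1 (Refine).** Apply the refinement procedure to the arcs within $W$ that satisfy $\epsilon$-CS. Put $p'=p+\epsilon x$ on $W$ and $p'=r$ elsewhere.
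- **Step 2 (Retreat).** Let $\theta=\max\{0,r-(h+1)\epsilon\}$ and $X=\{i:p'_i\le\theta\}$.
- **Step 3 (Advance).** Put $p^+=p'$ on $X$. For $i\notin X$, solve
$$p^+_i=\min\Big\{r,\ \min_{(i,j)\in\mathcal A}\big(a_{ij}+\epsilon/2+p^+_j\big)\Big\}.$$

In Step 1 we may take $\psi=(p-\bar D)/\epsilon\le h$. Thus $p'\ge\bar D$ and $d\in X$. With high probability, $p'$ satisfies $(\epsilon/2)$-CS within $W$.

We claim that $\hat p=\min\{p',\theta\}$ satisfies $(\epsilon/2)$-CS on every arc $(i,j)$. This is immediate if $p'_j\ge\theta$. Otherwise $\theta>0$ and $j\in W$. If $i\in W$, the claim follows from Step 1. If $i\notin W$, then Eq. (4.1) gives

$$\hat p_i=r-(h+1)\epsilon\le a_{ij}+p_j-h\epsilon\le a_{ij}+\bar D_j\le a_{ij}+\hat p_j.$$

Adding these inequalities along paths into $X$ shows that $p^+\ge\hat p$. Since $p^+=\hat p$ on $X$, the vector $p^+$ satisfies $(\epsilon/2)$-CS on all arcs starting in $X$. It does so on the other arcs by its definition. Also $\bar D\le p^+\le r$. Hence Eq. (4.1) holds for $p^+$ and $\epsilon/2$.

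Outside $X$ we have $\theta\le p^+\le r$. Step 3 is therefore a bucket search with at most $2(h+1)$ buckets of width $\epsilon/2$. It scans the incoming arcs only of nodes with $p_i^+<r$, and these lie in the ball. So a phase takes time $\tilde O(V/M+h)$. Once $h\epsilon<1$, we have $\lfloor p\rfloor=\bar D$, and a search on the tight arcs gives the tree.

When the bounds may be false, report failure if the allotted time is exceeded or if Step 3 produces a value below $\theta$ outside $X$. The relations $\bar D\le p\le r$ and $p_d=0$ hold in any case. At the end, test $\lfloor p_i\rfloor\le a_{ij}+\lfloor p_j\rfloor$ on the arcs that end in $W$. On the other arcs it is automatic. If the test succeeds, then $\lfloor p\rfloor=\bar D$. Otherwise report failure. □

### 4.2. The two-sided algorithm

**Proposition 4.1.** *Let the lengths be positive integers at most $C$, and suppose that $s$ has a path to $d$. Suppose that, for some integers $r,r'\ge0$ with $r+r'=D_s$, the balls $\mathcal B_s(r)$ and $\mathcal B_d(r')$ have volume at most $V$ and height at most $h$, where $h\ge1$. Then a shortest path from $s$ to $d$ can be found in time $\tilde O(V/M+h)$, both with high probability and in expectation. None of $r,r',V,h$ need be known.*

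**Proof.** For $\tau=1,2,4,\dots$, use Lemma 4.1 with volume bound $M\tau$ and height bound $\min\{\tau,N\}$. On each side, do a binary search on the radius in $[0,NC]$, moving up after a success and down after a failure. Let $\hat r$ and $\hat r'$ be the last successful radii.

Let $f_j$ be the least length of a path from $s$ to $j$ that consists of a tree path in $\mathcal B_s(\hat r)$ followed by one arc, with $f_s=0$. Define $g_j$ symmetrically for paths to $d$. Compute $\mu=\min_j(f_j+g_j)$, and stop if $\mu\le\hat r+\hat r'$.

Always $\mu\ge D_s$. Suppose that $\hat r+\hat r'\ge D_s$. On a shortest path from $s$ to $d$, let $j$ be the first node at distance at least $\min\{\hat r,D_s\}$ from $s$. Its predecessor, if any, lies in $\mathcal B_s(\hat r)$. Since $D_j\le\hat r'$ and lengths are positive, its successor, if any, lies in $\mathcal B_d(\hat r')$. Hence $\mu=D_s$.

The algorithm therefore stops exactly when $\hat r+\hat r'\ge D_s$, and its answer is then correct. Each value of $\tau$ costs time $\tilde O(\tau)$. When $\tau\ge\max\{V/M,h\}$, we have $\hat r\ge r$ and $\hat r'\ge r'$ with high probability. □

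With its usual stopping rule, the serial two-sided Dijkstra method runs until its two least unscanned labels add up to at least $D_s$. However it alternates between the sides, it scans a pair of balls as in Proposition 4.1. We thus obtain linear speedup over that method, up to logarithmic factors, for as many as $V/h$ processors.

### 4.3. The many origins–many destinations problem

We return to the network model and the assumptions of Proposition 3.2. There are now $k$ destinations, $k$ is known, and every node is an origin. Reversing the arcs gives the same results for $k$ origins and all destinations.

**Proposition 4.2.** *With high probability, in $\tilde O(k+h)$ rounds every node $i$ obtains an upper bound $u(i,d)$ on its distance to every destination $d$. The bound is exact whenever some shortest path from $i$ to $d$ has at most $h$ arcs.*

**Proof.** We use random delays [23]. Divide time into slots, each of which simulates one round of every run in progress. Each destination starts its own run of the scaling algorithm in a slot chosen uniformly from $\{1,\dots,k\}$. Participants learn this slot from the initial search. Messages carry the name of their destination.

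Fix the internal random choices of all runs. In each run a node transmits in at most $\nu=\tilde O(1)$ rounds. So it must transmit for that run in a given slot with probability at most $\nu/k$, independently for different runs. By the Chernoff bound, with high probability no node has more than $O(\nu+\log N)$ messages in any slot. Slots of that length suffice, and there are $k+\tilde O(h)$ slots. □

Now suppose that the network is connected. Let $\Lambda$ be its diameter when directions and lengths are ignored.

**Proposition 4.3.** *With high probability, all nodes can learn their exact distances to $k$ destinations in $\tilde O(\sqrt{Nk}+N^{2/3}+\Lambda)$ rounds. For nonnegative lengths, $\tilde O(\sqrt{N(k+\Lambda)})$ rounds also suffice.*

**Proof.** We combine Proposition 4.2 with the sampling method of [31]. Put each node in a set $S$ independently with probability $\min\{1,\gamma'\ln N/h\}$, for a large constant $\gamma'$. Apply Proposition 4.2 to the destinations together with $S$. Including the time to count $S$, this takes $\tilde O(k+N/h+h+\Lambda)$ rounds.

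Fix one shortest path for each pair of nodes joined by a path. With high probability, $|S|=\tilde O(N/h)$, and $S$ cuts each fixed path into pieces of at most $h$ arcs. The value $u$ is exact on every piece, and it never underestimates a distance. Consequently, the distance from $v\in S$ to a destination $d$ equals its distance in the auxiliary graph on $S\cup\{d\}$ with lengths $u$. Moreover,

$$\operatorname{dist}(i,d)=\min\Big\{u(i,d),\ \min_{v\in S}\big(u(i,v)+\operatorname{dist}(v,d)\big)\Big\}.$$

It remains to make the distances from $S$ known to all nodes.

For the first bound, broadcast the at most $|S|(|S|+k)$ values held by $S$ along a breadth-first tree. This takes $O(|S|(|S|+k)+\Lambda)$ rounds, after which each node solves the auxiliary problems itself. Choose $h$ of order $\max\{\sqrt{Nk},N^{2/3}\}$.

For the second bound, run Dijkstra's method on the $k$ auxiliary graphs simultaneously, with each $v\in S$ keeping its own labels. An iteration finds and broadcasts the least unsettled label for each destination. By pipelining on the tree, it takes $O(k+\Lambda)$ rounds. There are $|S|$ iterations. Choose $h$ of order $\sqrt{N(k+\Lambda)}$. □

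The term $\sqrt{Nk}$ is necessary, up to logarithmic factors, even when $\Lambda=O(\log N)$. This follows from a standard construction (cf. [9]).

Take $g=\lceil\sqrt{N/k}\rceil$ directed paths, each with $n=\lceil\sqrt{Nk}\rceil$ nodes and arcs of length 1. Join the last node of each path to each destination by an arc of random length 1 or 2. Add a balanced binary tree with $n$ leaves, directed away from its root, with arcs from leaf $j$ to node $j$ of every path. The network has $\Theta(N)$ nodes and diameter $O(\log N)$. The first nodes of the paths must together learn $kg$ random bits.

Let $S_t$ contain the path nodes in positions at most $n-1-t$, and the tree nodes whose subtrees have a leaf in those positions. The initial state of $S_0$ does not depend on the bits. The state of $S_t$ after round $t$ is determined by the previous state of $S_{t-1}$ and by $O(\log N)$ messages on tree arcs. Hence, in $t\le n-2$ rounds, the first nodes acquire only $O(t\log^2N)$ bits of information. Any algorithm with constant success probability therefore needs $\Omega(\sqrt{Nk}/\log^2N)$ rounds.

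## 5. Asynchronous implementation

The schemes of [29] were designed for processors of unequal speeds. Our shared memory bounds extend to such processors by a standard simulation (cf. [26]), which we include for completeness.

Assume that $M$ processors have atomic read, write and compare-and-swap operations. The order in which they take steps is arbitrary, but it is fixed independently of their random choices. Processors may be delayed indefinitely.

**Proposition 5.1.** *In this model, the problem of Proposition 3.3 is solved after an expected total of $\tilde O(N+A+MH)$ steps. The problem of Proposition 4.1 is solved after an expected total of $\tilde O(V+Mh)$ steps.*

**Proof.** At a logarithmic cost, the synchronous program may be assumed to have exclusive writes. Split each of its steps into a constant number of stages of $M$ tasks. A task reads a constant number of cells that are not written during its stage, and it writes one cell whose address they determine. Keep a shared stage counter, and tag every cell with the stage of its last update.

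To perform a task of stage $t$, a processor reads the inputs and the target cell, and checks that the counter is still $t$. If the target's tag is below $t$, it installs the result by compare-and-swap. Only the first attempt succeeds, and attempts delayed beyond the stage have no effect. Which attempt is first does not depend on any random bits drawn within the task.

Place the tasks of each stage at the leaves of a complete binary tree. A processor repeatedly reads the counter and picks a random vertex of that stage's tree. At a leaf, it performs the task and marks the leaf. It marks an internal vertex if both children are marked. On marking the root, it advances the counter by compare-and-swap. Pad all iterations to the same number of steps, so that their timing is determined by the schedule.

Once a level of the tree is marked, consider the iterations that begin afterwards. The first $O(M\log 2M)$ of them to finish mark the next level with probability at least $\frac12$. The same holds for the leaves at the start of a stage. At most $M$ iterations are in progress at any time. A stage therefore costs $O(M\log^2 2M)$ expected steps, and the result follows from Propositions 3.3 and 4.1. □

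These results are asymptotic, and we report no computational tests. The logarithmic factors are large: as described, a node may transmit $O(\log^6N\log(NC))$ times in one run. The method also relies on integer lengths and on randomization, and its network version uses the common clock to wait without sending messages. Whether any of these three requirements can be removed is left open.
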